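# On Exact Optimality Conditions for Multistage Stochastic Programs with Semialgebraic Constraints and Continuous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive exact pointwise necessary conditions for local solutions in $L^p$, $p<\infty$, of nonconvex multistage stochastic programs whose recourse functions may be discontinuous. The constraints are semialgebraic and may involve bounded integer variables. The costs are locally Lipschitz, the recourse is complete, polynomial growth bounds are imposed, and the noise is stagewise independent with rapidly decreasing densities. Our constraint qualification counts the noise as a decision variable, and it holds automatically when all linking constraints have random right-hand sides. The conditions use limiting subdifferentials and normal cones, and their multipliers are integrable. The adjoint relation contains an additional surface integral of abnormal multipliers, weighted by the jumps of the recourse function. This term vanishes for continuous recourse functions and cannot be omitted in general.

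**Key Words.** Multistage stochastic programs, mixed-integer recourse, normal cones, integrable multipliers, Leibniz rule, semialgebraic sets, constraint qualifications.

## 1. Introduction

In Ref. 1, Outrata and Römisch seek pointwise optimality conditions for nonconvex stochastic programs in terms of limiting (Mordukhovich) subdifferentials and normal cones. For two stages they obtain such conditions, provided that every scenario problem satisfies a constraint qualification and the recourse function has an integrable Lipschitz modulus (their Theorem 3.5). Their result on integrable Karush–Kuhn–Tucker (KKT) functions also assumes the integrability of a modulus, which they describe as hard to deduce from the data (their Theorem 3.3). For more than two stages, their conditions are fuzzy (their Theorem 4.4).

Later exact results keep assumptions of the same kind. Dentcheva and Ruszczyński (Ref. 2) treat multistage programs with smooth dynamics under an error bound that is uniform over the scenarios. The exact subdifferential rules of Refs. 3–5 rest on Lipschitz or Lipschitz-like estimates with integrable constants.

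Nonconvex recourse problems often violate such assumptions. As the data vary, branches of feasible points appear and disappear, multipliers blow up, and the optimal value jumps. The usual conditions can then be false. Suppose that a unit penalty is paid whenever a demand $\xi$ with continuous density $\theta$ exceeds a capacity $z$. The scenario multipliers vanish almost surely, yet the expected penalty has derivative $-\theta(z)$.

We prove conditions that remain valid in this situation (Theorem 4.1). They apply to any finite number of stages with semialgebraic constraints, Lipschitz costs, complete recourse, and independent noise with densities, under the growth bounds of Section 2. They have three features.

(i) In the constraint qualification, the noise may be used like a decision variable. Individual scenario problems need not satisfy any qualification. If all linking constraints have random right-hand sides, there is nothing to verify.

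(ii) The multipliers are integrable, although no integrability of a modulus is assumed. In general they do not belong to $L^2$.

(iii) The usual adjoint equation acquires one additional term, an integral of abnormal (Fritz John) multipliers over a hypersurface in the space of the noise.

The additional term has a different origin from the singular multipliers of convex stochastic programming (Ref. 6). Those reflect induced constraints, whereas ours occurs under complete recourse. Discrete distributions and general filtrations, which Ref. 1 admits, are not covered here.

Section 3 contains the main step, a Leibniz rule for expectations of discontinuous value functions. Several ingredients have precedents. The smallness of the set of irregular parameters is a Sard theorem of the type proved in Refs. 7–8, and our use of semialgebraic selections follows Ioffe (Ref. 7). For a scalar parameter, the integrability of the pseudo-Lipschitz modulus is due to Daniilidis and Drusvyatskiy (Ref. 9). We also rely on the projection formula of Ref. 10. Schultz (Ref. 11) established Lipschitz continuity of expected mixed-integer linear recourse, and surface integrals are familiar from derivatives of probability functions with smooth regular constraints (Ref. 12). To our knowledge, the Leibniz rule for general semialgebraic feasible sets and the resulting multiplier rule are new.

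Section 4 derives the optimality conditions and examines their sharpness. The Appendix (Section 5) collects the known results that we use.

We use the following notation. $\mathbb B$ is the closed unit ball, $\operatorname{dist}(y|A)$ is the distance from $y$ to $A$, and $\sigma_A$ is the support function of $A$, with $\sigma_\emptyset=-\infty$. The symbols $N_A$, $\partial$, $D^*$ denote the limiting normal cone, subdifferential, and coderivative (Ref. 13). $\mathcal H^j$ is the $j$-dimensional Hausdorff measure, so that $\mathcal H^0$ counts points. Integrals of multifunctions are Aumann integrals.

## 2. Problem Formulation and Preliminaries

Let $\xi_2,\dots,\xi_K$ be independent random vectors with Borel densities $\theta_k$ on $\mathbb R^{m_k}$, $m_k\ge1$. Let $\mathcal S_k$ be generated by $\xi_2,\dots,\xi_k$, with $\mathcal S_1$ trivial. For $1\le p<\infty$, consider the problem

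$$\min\ J(x):=f_1(x_1)+\mathbb E\sum_{k=2}^K f_k(x_{k-1},\xi_k,x_k),\tag{1a}$$

$$\text{s.t. } x_1\in D,\qquad x_k\in\Gamma_k(x_{k-1},\xi_k)\ \text{ a.s.},\quad k=2,\dots,K,\tag{1b}$$

$$x_k\in L^p(\mathcal S_k;\mathbb R^{n_k}),\quad k=1,\dots,K.\tag{1c}$$

A policy is feasible if it satisfies (1b), (1c) and its stage costs are integrable. A local solution minimizes $J$ over the feasible policies in an $L^p$ neighborhood. Earlier decisions and observations can be carried along as components of $x_k$.

**Definition 2.1.** A real function on a Euclidean space is *tempered* if it is Lipschitz on each ball $R\mathbb B$, with a constant bounded by a polynomial in $R$.

With (1) we associate the recursion $W_K=0$,

$$V_k(z,\xi):=\min\{f_k(z,\xi,y)+W_k(y)\mid y\in\Gamma_k(z,\xi)\},\tag{2a}$$

$$W_{k-1}(z):=\int V_k(z,\xi)\theta_k(\xi)\,d\xi .\tag{2b}$$

We impose the following assumptions at every stage.

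(A1) $D$ is closed, and $M_k:=\operatorname{gph}\Gamma_k$ is closed and semialgebraic.

(A2) $f_k$ is tempered.

(A3) $(1+|\xi|)^j\theta_k(\xi)$ is bounded for every $j$.

(A4) For all $(z,\xi)$, the solution set of (2a) is nonempty and lies in $\gamma_k(z,\xi)\mathbb B$, where $\gamma_k$ is a polynomial.

(CQ) At every point of $M_k$, the relation $(z^*,0,0)\in N_{M_k}(z,\xi,y)$ implies $z^*=0$.

Theorem 3.1 will show, by backward induction, that every $W_k$ is well defined and tempered. Neither the costs nor the densities need be semialgebraic. Gaussian and uniform densities satisfy (A3).

By Theorem 5.1(c), assumption (A4) holds if every $\Gamma_k$ is nonempty-valued and locally bounded. It also holds if, for every $k\ge2$, the function $\operatorname{dist}(0|\Gamma_k(\cdot))$ is locally bounded and $f_k\ge a|y|-b$ on $M_k$ for some $a>0$ and $b$.

**Remark 2.1.** By Theorem 5.2(a), condition (CQ) says that $z\mapsto\operatorname{gph}\Gamma_k(z,\cdot)$ is pseudo-Lipschitz. Thus, after a change of $z$, feasibility may be restored by moving both $y$ and $\xi$. For smooth constraints, the Mangasarian–Fromovitz condition with respect to $(\xi,y)$ suffices. The qualification in Ref. 1, Theorem 3.5, allows only $y$ to move.

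## 3. Expected Recourse Functions

This section concerns a single stage, and we omit the index $k$. Throughout, $\Gamma[\mathbb R^d\times\mathbb R^m\rightrightarrows\mathbb R^n]$ has a closed semialgebraic graph $M$ satisfying (CQ), the function $g$ is tempered, and the density $\theta$ satisfies (A3). We study

$$V(z,\xi):=\min_{y\in\Gamma(z,\xi)}g(z,\xi,y),\qquad W(z):=\int V(z,\xi)\theta(\xi)\,d\xi,\tag{3}$$

assuming that the solution sets are nonempty and lie in $\gamma(z,\xi)\mathbb B$ for a polynomial $\gamma$. The lower and upper limits of $\theta$ at $\xi$ are denoted by $\underline\theta(\xi)$ and $\bar\theta(\xi)$.

**3.1. Integrability of the Modulus.** Put

$$\Gamma^\circ(z,\xi):=\{y\in\Gamma(z,\xi)\mid |y|\le\gamma(z,\xi)+1\}.$$

This multifunction is nonempty-valued and locally bounded, and its graph is closed and semialgebraic. It may replace $\Gamma$ in (3). Hence $V$ is lower semicontinuous (lsc) and grows at most polynomially.

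**Definition 3.1.** A *normal over* $(z,\xi)$ is a vector $(z^*,\xi^*,y^*)\in N_M(z,\xi,y)$ with $y\in\Gamma^\circ(z,\xi)$. It is *horizontal* if it is nonzero and $y^*=0$. The *critical set* $\Sigma(z)$ consists of all $\xi$ for which there is a horizontal normal over $(z,\xi)$. Further,

$$\rho(z,\xi):=\sup\{|(z^*,\xi^*)|\mid (z^*,\xi^*,y^*)\text{ is a normal over }(z,\xi),\ |y^*|\le1\}.\tag{4}$$

Since $N_M$ has a closed graph, $\operatorname{gph}\Sigma$ is closed and $\rho$ is upper semicontinuous. Moreover, $\rho=\infty$ exactly on $\operatorname{gph}\Sigma$, and elsewhere the supremum is attained. If $\ell>\rho(z,\xi)$, then Theorem 5.2(a) and compactness give

$$\Gamma^\circ(w)\subset\Gamma(w')+\ell|w-w'|\mathbb B,\quad\text{for all }w,w'\text{ near }(z,\xi).\tag{5}$$

Thus, outside $\operatorname{gph}\Sigma$, the function $V$ is locally Lipschitz with modulus at most $L(1+\rho)$, where $L$ is a Lipschitz constant of $g$ near the relevant points.

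**Lemma 3.1.** There is a constant $c$, depending only on $M$ and $\gamma$, with the following property. Let $Q\subset\mathbb R^m$ be an $l$-dimensional cube with edge length $r\le1$, where $1\le l\le m$. Let $P$ be the orthogonal projection onto the span of its edges. Let $R,\kappa\ge1$, and suppose that, for all $(z,\xi)\in[z_0,z_1]\times Q$, one has $\Gamma^\circ(z,\xi)\subset R\mathbb B$ and

$$|(z^*,\xi^*)|\le\kappa(|P\xi^*|+|y^*|),\quad\text{for all normals over }(z,\xi).\tag{6}$$

Let $L$ be a Lipschitz constant of $g$ near $[z_0,z_1]\times Q\times R\mathbb B$. Then, for $z\in[z_0,z_1]$,

$$\dim(\Sigma(z)\cap Q)<l,\qquad\mathcal H^{l-1}(\Sigma(z)\cap Q)\le cr^{l-1},\tag{7a}$$

$$\int_Q\rho(z,\xi)\,d\mathcal H^l\le c\kappa Rr^{l-1},\tag{7b}$$

$$\int_Q|V(z_1,\xi)-V(z_0,\xi)|\,d\mathcal H^l\le c\kappa RLr^{l-1}|z_1-z_0|.\tag{7c}$$

**Proof.** Fix, independently of $Q$, a semialgebraic map that assigns to each $(z,\xi)$ a point $y\in\Gamma^\circ(z,\xi)$ and a vector $(z^*,\xi^*,y^*)\in N_M(z,\xi,y)$. On $\operatorname{gph}\Sigma$, let this vector be a horizontal unit normal. Elsewhere, let it attain the supremum in (4).

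Apply Lemma 5.1 to $\xi\mapsto(z,\xi,y(z,\xi))$ on the relative interior of $Q$. Outside a set of dimension less than $l$, we obtain

$$|P\xi^*|\le|y^*|\sum_{i=1}^l|\partial_iy|,$$

where $\partial_i$ denotes differentiation along the $i$th edge. By (6), the chosen normal cannot be horizontal at such a point. Together with Theorem 5.1(d), this proves (7a).

At the same points, $\rho\le\kappa(1+\sum_i|\partial_iy|)$. Along any line, each component of $y(z,\cdot)$ has a uniformly bounded number of intervals of monotonicity. Hence the integral of $|\partial_iy|$ over a segment of $Q$ parallel to the $i$th edge is at most a constant times $R$. The Fubini theorem gives (7b).

For (7c), we estimate the volume swept out by the critical set. Put $z_t:=z_0+t(z_1-z_0)$ and

$$T:=\{(t,\xi)\in[0,1]\times Q\mid\xi\in\Sigma(z_t)\},$$

and let $E$ be the projection of $T$ to $Q$. By (7a), $\dim T\le l$. Strata of smaller dimension project to null sets.

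On a stratum of dimension $l$, apply Lemma 5.1 to $(t,\xi)\mapsto(z_t,\xi,y(z_t,\xi))$. It shows that $(\langle z^*,z_1-z_0\rangle,P\xi^*)$ is orthogonal to the stratum almost everywhere. By (6), $|z^*|\le1\le\kappa|P\xi^*|$. So the unit normal $(n_t,n_\xi)$ of the stratum in $\mathbb R\times\operatorname{aff}Q$ satisfies $|n_t|\le\kappa|z_1-z_0||n_\xi|$. The area and coarea formulas (Ref. 17) yield

$$\mathcal H^l(E)\le\int_T|n_t|\,d\mathcal H^l\le\kappa|z_1-z_0|\int_0^1\mathcal H^{l-1}(\Sigma(z_t)\cap Q)\,dt\le c\kappa r^{l-1}|z_1-z_0|.$$

On $E$, the integrand in (7c) is at most $L(|z_1-z_0|+2R)$. On $Q\setminus E$, it is at most

$$L|z_1-z_0|\int_0^1(1+\rho(z_t,\xi))\,dt.$$

Now (7c) follows from (7b), after enlarging $c$. □

**Theorem 3.1.** Under the assumptions of this section, $\dim\Sigma(z)<m$ for every $z$. For each $j$, the integrals

$$\int(1+|\xi|)^j\rho(z,\xi)\theta(\xi)\,d\xi,\qquad\int_{\Sigma(z)}(1+|\xi|)^j\bar\theta(\xi)\,d\mathcal H^{m-1}$$

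are bounded by a polynomial in $|z|$. Moreover, there is a polynomial $\hat L$ such that

$$\int|V(z_1,\xi)-V(z_0,\xi)|\theta(\xi)\,d\xi\le\hat L(R)|z_1-z_0|,\quad\text{for }z_0,z_1\in R\mathbb B.\tag{8}$$

In particular, $W$ is tempered.

**Proof.** By (CQ) and compactness, (6) holds with $P$ the identity on every ball $|(z,\xi)|\le R$. The least admissible $\kappa$ is a nondecreasing semialgebraic function of $R$, so it is polynomially bounded. Apply Lemma 3.1 to the cubes of the unit lattice in $\mathbb R^m$ and sum, using (A3). □

**3.2. Surface Term.** Although $\Sigma(z)$ has probability zero, the difference quotients of $V$ can concentrate on it. We now describe this contribution.

**Definition 3.2.** A point $\xi\in\Sigma(z)$ is *ordinary* if, near $\xi$, the set $\Sigma(z)$ is a $C^2$ hypersurface with the following property: at each of its points $\xi'$, the component $\xi^*$ of every horizontal normal over $(z,\xi')$ is orthogonal to the hypersurface. The ordinary points form the set $\Sigma_0(z)$.

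The graph of $\Sigma_0$ is semialgebraic. We fix a semialgebraic choice $\nu=\nu(z,\xi)$ of a unit normal to $\Sigma_0(z)$. For $m=1$, the set $\Sigma(z)=\Sigma_0(z)$ is finite and we take $\nu=1$.

**Lemma 3.2.** The set $\Sigma(z)\setminus\Sigma_0(z)$ is closed and $\mathcal H^{m-1}$-null. For each compact $\Sigma_1\subset\Sigma_0(z)$, there are $r_0>0$ and $\kappa\ge1$ such that

$$|(z^*,\xi^*)|\le\kappa(|\langle\xi^*,\nu\rangle|+|y^*|)\tag{9}$$

for all normals over $(z',\xi+\tau\nu)$, where $\xi\in\Sigma_1$, $\nu=\nu(z,\xi)$, $|z'-z|\le r_0$, and $|\tau|\le r_0$.

**Proof.** Outside a subset of dimension less than $m-1$, the set $\Sigma(z)$ is locally a $C^2$ hypersurface. Suppose that the orthogonality property fails on a relatively open piece of it. Select semialgebraically a point $y(\xi)$ carrying an offending normal. Lemma 5.1, applied to $\xi\mapsto(z,\xi,y(\xi))$, gives a contradiction. Since taking closures does not raise dimension and $\Sigma_0(z)$ is relatively open, the first assertion follows.

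If (9) failed for all $r_0$ and $\kappa$, normalization and passage to a limit would produce a horizontal normal over some $(z,\xi)$, $\xi\in\Sigma_1$, with $\langle\xi^*,\nu\rangle=0$. As $\xi$ is ordinary, $\xi^*=0$. This contradicts (CQ). □

Let $\xi\in\Sigma_0(z)$. By Theorem 5.1(c), $\operatorname{dist}(y|\Gamma^\circ(z,\xi\pm\tau\nu))$ has a limit as $\tau\downarrow0$ for every $y$. These sets therefore converge in the Hausdorff metric, and we may define

$$v^\pm:=\lim_{\tau\downarrow0}V(z,\xi\pm\tau\nu),\qquad\bar v:=\limsup_{(z',\xi')\to(z,\xi)}V(z',\xi'),$$

$$Y^\pm:=\{y\in\gamma(z,\xi)\mathbb B\mid\lim_{\tau\downarrow0}\operatorname{dist}(y|\Gamma(z,\xi\pm\tau\nu))=0,\ g(z,\xi,y)=v^\pm\}.$$

The sets $Y^\pm$ are compact. They are nonempty, because they contain all cluster points of optimal decisions from the respective side.

**Definition 3.3.** For $\xi\in\Sigma_0(z)$, let $b(z,\xi)$ consist of all vectors $\vartheta^+\zeta^++\vartheta^-\zeta^-$ such that $\vartheta^\pm\in[\underline\theta(\xi),\bar\theta(\xi)]$ and, for some $\alpha$ and $y^\pm$,

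$$\max\{v^+,v^-\}\le\alpha\le\bar v,\qquad y^\pm\in Y^\pm,\tag{10a}$$

$$(\zeta^\pm,\ \mp(\alpha-v^\pm)\nu,\ 0)\in N_M(z,\xi,y^\pm).\tag{10b}$$

The *surface term* is the set

$$B(z):=\int_{\Sigma_0(z)}\operatorname{conv}b(z,\xi)\,d\mathcal H^{m-1}(\xi).\tag{11}$$

The definition does not depend on the sign of $\nu$. Two branches of solutions meet at $\xi$, and the normals in (10b) describe how their edges move with $z$. The number $\alpha$ is the cost assigned to a scenario that a retreating branch no longer covers. It may exceed both $v^+$ and $v^-$ if a gap can open between the branches.

The next lemma is the central estimate.

**Lemma 3.3.** Let $\xi\in\Sigma_0(z)$, $h\in\mathbb R^d$, and $u(t,\tau):=V(z+th,\xi+\tau\nu)$. Let $w\ge0$ be a bounded measurable function whose cluster points at $0$ lie in $[\underline\theta(\xi),\bar\theta(\xi)]$. Then $b(z,\xi)\ne\emptyset$ and

$$\limsup_{r\downarrow0}\,\limsup_{t\downarrow0}\int_{-r}^r\frac{u(t,\tau)-u(0,\tau)}{t}\,w(\tau)\,d\tau\le\sigma_{b(z,\xi)}(h).\tag{12}$$

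**Proof.** Fix $y^\pm\in Y^\pm$ and put

$$\psi^\pm(t,\tau):=\min\{1/2,\ \operatorname{dist}(y^\pm|\Gamma(z+th,\xi+\tau\nu))\}.$$

*Step 1. Only the layer $|\tau|=O(t)$ contributes.* Let

$$\omega(\delta):=\sup\{|\tau|\rho(z+th,\xi+\tau\nu)\mid0<|\tau|\le\delta,\ 0\le t\le\delta|\tau|\}.$$

We claim that $\omega(\delta)\to0$ as $\delta\downarrow0$. Otherwise, $\omega(\delta)>\varepsilon$ for some $\varepsilon>0$ and all $\delta>0$. Choose, semialgebraically in $\delta$, an admissible pair $(t,\tau)$, a point $y\in\Gamma^\circ(z+th,\xi+\tau\nu)$, and a normal to $M$ at the corresponding point with

$$|(z^*,\xi^*)|=1,\qquad|y^*|\le|\tau|/\varepsilon.$$

Since $\tau\ne0$ and $\tau\to0$, we may use $\tau$ as the parameter for small $\delta$. Lemma 5.1 gives

$$\dot t\langle z^*,h\rangle+\langle\xi^*,\nu\rangle+\langle y^*,\dot y\rangle=0.$$

Here $t/\tau\to0$ and $y$ is bounded, so $\dot t\to0$ and $\tau\dot y\to0$ by Theorem 5.1(c). Thus $\langle\xi^*,\nu\rangle\to0$ and $y^*\to0$, contrary to (9).

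As $\omega$ is semialgebraic, $\omega(\delta)=O(\delta^\beta)$ for some $\beta\in(0,1]$. We use this with $\delta=\max\{|\tau|,t/|\tau|\}$ and integrate in the first variable. By (5), whenever $|\tau|$ and $t/|\tau|$ are small,

$$|u(t,\tau)-u(0,\tau)|+|\psi^\pm(t,\tau)-\psi^\pm(0,\tau)|\le c\,\frac{t}{|\tau|}\Big[|\tau|^\beta+\Big(\frac t{|\tau|}\Big)^\beta\Big].\tag{13}$$

Inclusion (5) applies to $\psi^\pm$ because, near $(z,\xi)$, feasible points within distance $1/2$ of $y^\pm$ belong to $\Gamma^\circ$. For large $N$ and small $r$, it follows that

$$\frac1t\int_{Nt\le|\tau|\le r}|u(t,\tau)-u(0,\tau)|\,d\tau\le c'(r^\beta+N^{-\beta}).\tag{14}$$

For $a\in\mathbb R$, define

$$\bar u(a):=\limsup_{t\downarrow0}u(t,ta),\qquad\Delta^\pm(a):=\lim_{t\downarrow0}\psi^\pm(t,ta).$$

The last limits exist by semialgebraicity. Clearly $\bar u\le\bar v$, and (13) gives

$$\bar u(a)\to v^\pm,\qquad\Delta^\pm(a)\to0,\qquad\text{as }a\to\pm\infty.\tag{15}$$

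*Step 2. Horizontal normals bound the retreat of each branch.* Put

$$Z^\pm:=\{z^*\mid(z^*,\mp\nu,0)\in N_M(z,\xi,y^\pm)\},\qquad a^\pm:=\pm\sigma_{Z^\pm}(h).$$

By (9), the sets $Z^\pm$ are compact, though possibly empty. We claim that

$$\bar u(a)\le v^-\ \text{ for }a<a^-,\qquad\bar u(a)\le v^+\ \text{ for }a>a^+.\tag{16}$$

The second assertion follows from the first on replacing $\nu$ by $-\nu$. Since $\Delta^-(a)=0$ implies $\bar u(a)\le v^-$, it suffices to show that $\Delta^-(a)>0$ implies $a\ge a^-$.

Let $0<\varepsilon<\Delta^-(a)$. By (15), there is $\ell>0$ with $\Delta^-(a-\ell)<\varepsilon/2$. For small $t>0$, consider the problem

$$\min\ |y-y^-|+\frac{\varepsilon(a-a')}{2\ell},\quad\text{s.t. }a'\in[a-2\ell,a],\ \ y\in\Gamma(z+th,\xi+ta'\nu).$$

A value below $\varepsilon$ is attained with $a'=a-\ell$. At both endpoints, all values are at least $\varepsilon$. Hence a solution $(a_t,y_t)$, which we choose semialgebraically in $t$, satisfies $a-2\ell<a_t<a$ and $|y_t-y^-|<\varepsilon$.

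By (9), Theorem 5.2(b) applies to the preimage of $M$ under $(a',y)\mapsto(z+th,\xi+ta'\nu,y)$. The optimality condition provides a normal to $M$ at $(z+th,\xi+ta_t\nu,y_t)$ with $t\langle\xi^*,\nu\rangle=\varepsilon/(2\ell)$ and $|y^*|\le1$. After rescaling,

$$\langle\xi^*,\nu\rangle=1,\qquad|y^*|\le2\ell t/\varepsilon .$$

These normals are bounded by (9). For small $t$, Lemma 5.1 gives

$$\langle z^*,h\rangle+a_t+t\dot a_t+\langle y^*,\dot y_t\rangle=0,$$

and the last two terms tend to zero by Theorem 5.1(c).

Letting $t\downarrow0$ along a subsequence, we obtain $(z^*,\xi^*,0)\in N_M(z,\xi,y_\varepsilon)$ with

$$|y_\varepsilon-y^-|\le\varepsilon,\qquad\langle\xi^*,\nu\rangle=1,\qquad-\langle z^*,h\rangle\le a.$$

Since $\xi$ is ordinary, $\xi^*=\nu$. Also $|z^*|\le\kappa$. Letting $\varepsilon\downarrow0$, we find $z^*\in Z^-$ with $-\langle z^*,h\rangle\le a$. Thus $a^-\le a$, which proves (16).

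*Step 3. Integration across the layer.* Put $\alpha:=\bar v$ if $a^-\le a^+$, and $\alpha:=\max\{v^+,v^-\}$ otherwise. Then

$$\bar u(a)\le\alpha-(\alpha-v^-)1_{\{a<a^-\}}-(\alpha-v^+)1_{\{a>a^+\}},\quad a\in\mathbb R.\tag{17}$$

Indeed, in the first case the two sets in (16) are disjoint. In the second case they cover $\mathbb R$, and on their intersection the right-hand side equals $\min\{v^+,v^-\}$.

If $Z^-\ne\emptyset$, put $\zeta^-:=(\alpha-v^-)z^*$, where $z^*$ maximizes $\langle\cdot,h\rangle$ over $Z^-$. If $Z^-=\emptyset$, then $a^-=\infty$, and (15), (16) give $v^+\le v^-=\alpha$. In that case put $\zeta^-:=0$. Define $\zeta^+$ in the same way. Relations (10) hold, so $b(z,\xi)\ne\emptyset$.

The functions

$$\chi^-(a):=(\alpha-v^-)(1_{\{a<0\}}-1_{\{a<a^-\}}),\qquad\chi^+(a):=(\alpha-v^+)(1_{\{a>0\}}-1_{\{a>a^+\}})$$

have bounded support and constant sign, and $\int\chi^\pm da=\langle\zeta^\pm,h\rangle$. Since $u(0,ta)\to v^\pm$ for $\pm a>0$, inequality (17) shows that the positive part of

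$$u(t,ta)-u(0,ta)-\chi^-(a)-\chi^+(a)$$

tends to zero for $a\ne0$. It is uniformly bounded on $[-N,N]$. For large $N$, the substitution $\tau=ta$ therefore yields

$$\limsup_{t\downarrow0}\int_{-Nt}^{Nt}\frac{u(t,\tau)-u(0,\tau)}t\,w(\tau)\,d\tau\le\limsup_{t\downarrow0}\int(\chi^-+\chi^+)(a)\,w(ta)\,da .$$

Each cluster point of $\int\chi^\pm(a)w(ta)\,da$ has the form $\vartheta^\pm\langle\zeta^\pm,h\rangle$ with $\vartheta^\pm\in[\underline\theta(\xi),\bar\theta(\xi)]$. So the right-hand side is at most $\sigma_{b(z,\xi)}(h)$. Combining this with (14), and letting first $r\downarrow0$ and then $N\to\infty$, gives (12). □

**Lemma 3.4.** The multifunction $B$ is Borel measurable and polynomially bounded. Its values are nonempty, convex, and compact, and

$$\sigma_{B(z)}(h)=\int_{\Sigma_0(z)}\sigma_{b(z,\xi)}(h)\,d\mathcal H^{m-1}.$$

**Proof.** By (10b), $|\zeta^\pm|\le\kappa(\bar v-v^\pm)$, with $\kappa$ as in the proof of Theorem 3.1. Hence $b$ is bounded by $\bar\theta$ times a polynomial.

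The functions $v^\pm,\bar v,\underline\theta,\bar\theta$ are Borel. The remaining conditions defining $Y^\pm$ and (10) are semialgebraic or involve the continuous function $g$. So the admissible tuples $(\alpha,\vartheta^\pm,y^\pm,\zeta^\pm)$ form a Borel set with compact sections over $(z,\xi)$. By Theorem 5.3(a), $\sigma_{b(z,\xi)}(h)$ is Borel. Theorems 3.1 and 5.3(b) now give everything except measurability in $z$.

Since $\sum_i\nu_i^2=1$, the area formula gives

$$\sigma_{B(z)}(h)=\sum_{i=1}^m\int_{\mathbb R^{m-1}}\sum_{\xi}|\nu_i(z,\xi)|\,\sigma_{b(z,\xi)}(h)\,d\xi'.$$

The inner sum runs over those $\xi\in\Sigma_0(z)$ with $\nu_i\ne0$ that reduce to $\xi'$ when the $i$th coordinate is deleted. These points are isolated, so finitely many semialgebraic functions of $(z,\xi')$ enumerate them. The Fubini theorem completes the proof. □

**3.3. Leibniz Rule.** The perturbations $e_j$ in the next statement will be needed for local solutions of (1).

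**Theorem 3.2.** Let the assumptions of this section hold. Let $t_j\downarrow0$ and $h_j\to h$, let $e_j$ be uniformly bounded measurable functions, and put

$$q_j(\xi):=\frac{V(z+t_jh_j,\xi)-V(z,\xi)}{t_j}+e_j(\xi),\qquad\bar q:=\limsup_jq_j .$$

Then $\bar q\theta$ is integrable and

$$\limsup_j\int q_j\theta\,d\xi\le\int\bar q\,\theta\,d\xi+\sigma_{B(z)}(h).\tag{18}$$

**Proof.** Outside $\Sigma(z)$, one has $|\bar q|\le L(1+\rho(z,\cdot))|h|+\sup_j|e_j|$, where $L$ grows polynomially in $\xi$. Integrability follows from Theorem 3.1.

Fix $\varepsilon>0$. We first choose an open set $U$, which contains $\Sigma(z)\setminus\Sigma_0(z)$ and has a bounded complement, such that

$$\int_U(|q_j|+|\bar q|)\theta\,d\xi\le\varepsilon,\quad\text{for all }j.$$

By (7b), (7c), and (A3), the exterior of a large ball contributes at most $\varepsilon/2$. Inside the ball, the nonordinary critical points form a compact $\mathcal H^{m-1}$-null set, which is empty if $m=1$. Cover it by finitely many open cubes with edge lengths $r_i$ and with $\sum_ir_i^{m-1}$ small. By (7b) and (7c), these cubes contribute at most $\varepsilon/2$.

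Let $\Sigma_1$ be any compact neighborhood of $\Sigma(z)\setminus U$ in $\Sigma_0(z)$. Put

$$T_r:=\{\xi+\tau\nu(z,\xi)\mid\xi\in\Sigma_1,\ |\tau|\le r\},\qquad F_r:=\mathbb R^m\setminus(U\cup T_r).$$

The closure of $F_r$ is compact and disjoint from $\Sigma(z)$. Hence the $q_j$ are uniformly bounded there for large $j$, and the Fatou lemma gives

$$\limsup_{r\downarrow0}\,\limsup_j\int_{F_r}q_j\theta\,d\xi\le\int_{\mathbb R^m\setminus U}\bar q\,\theta\,d\xi\le\int\bar q\,\theta\,d\xi+\varepsilon .$$

On $T_r$, the functions $e_j$ contribute $O(r)$. By (8), replacing $h_j$ with $h$ changes the integral by $O(|h_j-h|)$. We may thus assume there that $e_j=0$ and $h_j=h$.

For small $r$, the pairs $(\xi,\tau)$ are tubular coordinates on $T_r$, with a Jacobian $\operatorname{Jac}(\xi,\tau)$ that tends uniformly to $1$ as $\tau\to0$. Therefore

$$\int_{T_r}q_j\theta\,d\xi=\int_{\Sigma_1}\int_{-r}^r(q_j\theta)(\xi+\tau\nu)\operatorname{Jac}(\xi,\tau)\,d\tau\,d\mathcal H^{m-1}(\xi).$$

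By (9), Lemma 3.1 applies with $l=1$ to the normal segments. So the inner integrals are bounded uniformly in $\xi\in\Sigma_1$, small $r$, and large $j$. Two applications of the Fatou lemma and Lemma 3.3 give

$$\limsup_{r\downarrow0}\,\limsup_j\int_{T_r}q_j\theta\,d\xi\le\int_{\Sigma_1}\sigma_{b(z,\xi)}(h)\,d\mathcal H^{m-1}.$$

The remaining set $U\setminus T_r$ contributes at most $\varepsilon$. Add the three estimates, let $\Sigma_1$ exhaust $\Sigma_0(z)$, and let $\varepsilon\downarrow0$. □

## 4. Multistage Stochastic Programs

**4.1. Optimality Conditions.** By Theorem 3.1 and backward induction, Section 3 applies at each stage with $g=f_k+W_k$. Denote the corresponding objects by $\Gamma_k^\circ,\rho_k,\Sigma_k,B_k$.

**Theorem 4.1.** Let (A1)–(A4) and (CQ) hold, and let $\hat x$ be a local solution of (1). Then there exist integrable, $\mathcal S_k$-measurable random vectors $\eta_k$ in $\mathbb R^{n_{k-1}}$, $k=2,\dots,K$, and $\pi_k$ in $\mathbb R^{n_k}$, $k=1,\dots,K$, such that $\pi_K=0$,

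$$0\in\partial f_1(\hat x_1)+\pi_1+N_D(\hat x_1),\tag{19a}$$

and, almost surely for $k=2,\dots,K$,

$$(\eta_k,-\pi_k)\in\partial f_k(\hat x_{k-1},\xi_k,\hat x_k)+N_{\operatorname{gph}\Gamma_k(\cdot,\xi_k)}(\hat x_{k-1},\hat x_k),\tag{19b}$$

$$\pi_{k-1}\in\mathbb E[\eta_k|\mathcal S_{k-1}]+B_k(\hat x_{k-1}).\tag{19c}$$

The subdifferential in (19b) is that of $f_k(\cdot,\xi_k,\cdot)$.

**Proof.** We regard $\mathcal S_k$-measurable objects as Borel functions of the history $s=(\xi_2,\dots,\xi_k)$. We write $s=(s',\xi)$, where $\xi=\xi_k$.

*Step 1. The decisions $\hat x_k$ solve (2a).* Backward induction shows that every feasible policy satisfies

$$\mathbb E\Big[\sum_{k\ge2}f_k(x_{k-1},\xi_k,x_k)\,\Big|\,\mathcal S_2\Big]\ge V_2(x_1,\xi_2).$$

Equality holds a.s. if and only if every $x_k$, $k\ge2$, solves (2a) a.s. By Theorem 5.3(a), there is a policy $\tilde x$ with $\tilde x_1=\hat x_1$ that consists of such solutions. It is polynomially bounded in $s$, hence feasible.

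Suppose that the inequality for $\hat x$ is strict with positive probability. Since $\mathcal S_2$ is nonatomic, we can replace $\hat x$ by $\tilde x$ on an $\mathcal S_2$-measurable part of this event with arbitrarily small positive probability. As $p<\infty$, this contradicts local optimality. Thus

$$J(\hat x)=f_1(\hat x_1)+W_1(\hat x_1).$$

After changes on null sets, $\hat x_k(s)$ solves (2a) at $(\hat x_{k-1}(s'),\xi)$ for every $s$.

*Step 2. Sets of multipliers and penalized value functions.* Put $\Pi_K:=\{0\}$. Suppose that $\Pi_k$ is Borel measurable and polynomially bounded, with nonempty convex compact values. Let $F_k(s)$ be the right-hand side of (19b). It is closed-valued and measurable by Ref. 13, Theorems 14.26 and 14.56. Put

$$A_k(s):=\{\eta\mid(\eta,-\pi)\in F_k(s)\text{ for some }\pi\in\Pi_k(s)\}$$

if $\xi\notin\Sigma_k(\hat x_{k-1}(s'))$, and $A_k(s):=\{0\}$ otherwise.

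In the first case, Theorem 5.2(b) shows that each vector $(z^*,y^*)$ of the normal cone in (19b) extends to a normal $(z^*,\xi^*,y^*)$ to $M_k$. Consequently,

$$|\eta|\le L+\rho_k(\hat x_{k-1}(s'),\xi)(L+|\pi|),\quad\text{for }(\eta,-\pi)\in F_k(s),\tag{20}$$

where $L$ is polynomially bounded in $s$. So $A_k$ is compact-valued, and it is Borel measurable by Theorem 5.3(a). Step 3 will show that its values are nonempty. Define

$$\Pi_{k-1}(s'):=\int A_k(s',\xi)\theta_k(\xi)\,d\xi+B_k(\hat x_{k-1}(s')).\tag{21}$$

By (20), Theorem 3.1, Lemma 3.4, and Theorem 5.3(b), $\Pi_{k-1}$ has the properties assumed of $\Pi_k$. Its values are convex because $\theta_k\,d\xi$ is nonatomic.

To keep comparison policies near $\hat x$, fix $C>0$. For $t>0$, put $W_K^t:=0$ and

$$V_k^t(s,z):=\min_{y\in\Gamma_k^\circ(z,\xi)}\big\{f_k(z,\xi,y)+Ct\min\{1,|y-\hat x_k(s)|\}+W_k^t(s,y)\big\},$$

$$W_{k-1}^t(s',z):=\int V_k^t(s',\xi,z)\theta_k(\xi)\,d\xi .$$

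By Theorem 5.3(a) and the Fatou lemma, these functions are Borel and lsc in their last argument. The differences $V_k^t-V_k$ and $W_k^t-W_k$ lie in $[0,KCt]$. The sets $\Pi_k$ do not depend on $C$.

*Step 3. Backward estimate.* We prove that, for all $s$, $t_j\downarrow0$, and $h_j\to h$,

$$\limsup_j\frac{W_k^{t_j}(s,\hat x_k(s)+t_jh_j)-W_k(\hat x_k(s))}{t_j}\le\sigma_{\Pi_k(s)}(h).\tag{22}$$

This is trivial for $k=K$. Assume it for some $k\ge2$. Fix $s$, write $\hat z=\hat x_{k-1}(s')$, $\hat y=\hat x_k(s)$, $\Pi=\Pi_k(s)$, and suppose that $\xi\notin\Sigma_k(\hat z)$.

Let $\varepsilon>0$. Since $W_k\le W_k^t$, (22) provides a closed ball $U$ around $\hat y$, of radius at most $1/2$, on which

$$W_k(y)\le W_k(\hat y)+\sigma_\Pi(y-\hat y)+\varepsilon|y-\hat y|.$$

Define

$$\varphi(z,y):=f_k(z,\xi,y)+W_k(\hat y)+\sigma_\Pi(y-\hat y)+2\varepsilon|y-\hat y|,$$

$$\tilde V(z):=\min\{\varphi(z,y)\mid y\in\Gamma_k(z,\xi)\cap U\}.$$

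At feasible points, $\varphi(z,y)\ge V_k(z,\xi)+\varepsilon|y-\hat y|$, while $\varphi(\hat z,\hat y)=V_k(\hat z,\xi)$. Hence $\hat y$ is the only minimizer for $z=\hat z$.

By Theorem 5.2(c), $\tilde V$ is Lipschitz near $\hat z$ and

$$\emptyset\ne\partial\tilde V(\hat z)\subset A^\varepsilon,$$

where $A^\varepsilon$ is defined like $A_k(s)$, with $\Pi+2\varepsilon\mathbb B$ in place of $\Pi$. By (20), the sets $A^\varepsilon$ are compact. They decrease to $A_k(s)$ as $\varepsilon\downarrow0$. In particular, $A_k(s)\ne\emptyset$.

Now let $z_j=\hat z+t_jh_j$, with $t_j\downarrow0$ and $h_j\to h$, and let $y_j$ attain $\tilde V(z_j)$. Both $\tilde V$ and $V_k(\cdot,\xi)$ are Lipschitz near $\hat z$, so

$$\varepsilon|y_j-\hat y|\le\tilde V(z_j)-V_k(z_j,\xi)=O(t_j).$$

Applying (22) along subsequences on which $(y_j-\hat y)/t_j$ converges, we obtain

$$W_k^{t_j}(s,y_j)\le W_k(\hat y)+\sigma_\Pi(y_j-\hat y)+o(t_j).$$

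The penalty at $y_j$ is $O(t_j^2)$, and $y_j\in\Gamma_k^\circ(z_j,\xi)$ for large $j$. Hence $V_k^{t_j}(s,z_j)\le\tilde V(z_j)+o(t_j)$. The Clarke derivative of $\tilde V$ at $\hat z$ is at most $\sigma_{A^\varepsilon}$. Letting $\varepsilon\downarrow0$, we conclude that

$$\limsup_j\frac{V_k^{t_j}(s,z_j)-V_k(\hat z,\xi)}{t_j}\le\sigma_{A_k(s)}(h).\tag{23}$$

For fixed $s'$, this holds for almost every $\xi$. Apply Theorem 3.2 with

$$e_j(\xi):=[V_k^{t_j}(s',\xi,z_j)-V_k(z_j,\xi)]/t_j\in[0,KC].$$

In view of (21) and (23), the result is (22) for $k-1$.

*Step 4. First stage.* We claim that, for each $\varepsilon>0$, the point $\hat x_1$ is a local minimizer over $D$ of

$$z\mapsto f_1(z)+\sigma_{\Pi_1}(z-\hat x_1)+\varepsilon|z-\hat x_1|.$$

Otherwise, this function is below $f_1(\hat x_1)$ at points $z_j=\hat x_1+t_jh_j\in D$ with $t_j\downarrow0$, $|h_j|=1$, and $h_j\to h$. Let $x^j$ start with $z_j$ and continue with Borel minimizers of the problems defining $V_k^{t_j}$. By (22), for large $j$,

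$$J(x^j)+Ct_j\,\mathbb E\sum_{k\ge2}\min\{1,|x_k^j-\hat x_k|\}=f_1(z_j)+W_1^{t_j}(z_j)<J(\hat x).$$

On the other hand,

$$J(x^j)\ge f_1(z_j)+W_1(z_j)\ge J(\hat x)-L_1t_j,$$

where $L_1$ is a local Lipschitz constant of $f_1+W_1$. So the expectation above is at most $L_1/C$.

All policies with $|x_1-\hat x_1|\le1$ and $x_k\in\Gamma_k^\circ(x_{k-1},\xi_k)$ are dominated by one function in $L^p$. Therefore, if $C$ is large enough, $x^j$ lies in any prescribed $L^p$ neighborhood of $\hat x$ for large $j$. Since $J(x^j)<J(\hat x)$, this is a contradiction.

Theorem 5.2(c) now gives $0\in\partial f_1(\hat x_1)+\Pi_1+\varepsilon\mathbb B+N_D(\hat x_1)$. Letting $\varepsilon\downarrow0$ yields (19a) with some $\pi_1\in\Pi_1$.

*Step 5. Forward selection.* Suppose that $\pi_{k-1}$ is Borel and belongs a.s. to $\Pi_{k-1}$. For $\eta\in L^1(\theta_k\,d\xi;\mathbb R^{n_{k-1}})$, consider

$$\int\operatorname{dist}(\eta(\xi)|A_k(s',\xi))\,\theta_k\,d\xi+\operatorname{dist}\Big(\pi_{k-1}(s')-\int\eta\,\theta_k\,d\xi\ \Big|\ B_k(\hat x_{k-1}(s'))\Big).$$

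This expression is Borel in $s'$ and continuous in $\eta$. By (21), it has a zero for almost every $s'$. Theorem 5.3(c) gives a measurable choice of a zero, and this $L^1$-valued map has a jointly measurable representative $\eta_k(s',\xi)$.

By independence, (19c) holds. A further selection gives $\pi_k\in\Pi_k$ satisfying (19b) a.s. The vector $\pi_k$ is polynomially bounded in $s$, and $\eta_k$ is integrable by (20) and Theorem 3.1. □

**4.2. Two Special Cases.** We first identify a situation in which the surface term disappears.

**Corollary 4.1.** Under the assumptions of Theorem 4.1, suppose that every $V_k$ is continuous. This is the case if every $\Gamma_k$ is inner semicontinuous. Then (19a) and (19b) hold with

$$\pi_{k-1}=\mathbb E[\eta_k|\mathcal S_{k-1}],\quad k=2,\dots,K.$$

**Proof.** Inner semicontinuity of $\Gamma_k$ makes the lsc function $V_k$ upper semicontinuous. If $V_k$ is continuous, then $\alpha=v^+=v^-$ in (10a). By (10b) and (CQ), $\zeta^\pm=0$. □

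In this case, the vectors $x_k^*:=\eta_{k+1}-\pi_k$ satisfy $\mathbb E[x_k^*|\mathcal S_k]=0$. They are exact counterparts of the fuzzy nonanticipativity multipliers in Ref. 1, Theorem 4.4.

Next, let the linking constraints have random right-hand sides:

$$\Gamma_k(z,\xi)=\{y\in\Theta_k\mid\xi+G_k(z,y)\in\Lambda_k\}.\tag{24}$$

Here $\Theta_k$ and $\Lambda_k\subset\mathbb R^{m_k}$ are closed semialgebraic sets, and $G_k$ is semialgebraic and locally Lipschitz. This form covers equations, inequalities, complementarity constraints, and bounded integer variables.

**Corollary 4.2.** Let every $\Gamma_k$ have the form (24), let (A1)–(A4) hold, and let $\hat x$ be a local solution of (1). Then (CQ) holds automatically, and so does the conclusion of Theorem 4.1. Moreover, there are KKT functions $\lambda_k\in L^1(\mathcal S_k;\mathbb R^{m_k})$ such that, almost surely,

$$\lambda_k\in N_{\Lambda_k}(\xi_k+G_k(\hat x_{k-1},\hat x_k)),\tag{25a}$$

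$$(\eta_k,-\pi_k)\in\partial f_k(\hat x_{k-1},\xi_k,\hat x_k)+D^*G_k(\hat x_{k-1},\hat x_k)(\lambda_k)+\{0\}\times N_{\Theta_k}(\hat x_k).\tag{25b}$$

**Proof.** Because of the summand $\xi$, the qualification in Theorem 5.2(b) holds for $M_k$. Hence every $(z^*,\xi^*,y^*)\in N_{M_k}(z,\xi,y)$ satisfies

$$\xi^*\in N_{\Lambda_k}(\xi+G_k(z,y)),\qquad(z^*,y^*)\in D^*G_k(z,y)(\xi^*)+\{0\}\times N_{\Theta_k}(y).\tag{26}$$

Since $D^*G_k(z,y)(0)=\{0\}$, condition (CQ) follows.

As in the derivation of (20), the normal in (19b) extends a.s. to a normal to $M_k$ with $|\xi^*|\le\rho_k(\hat x_{k-1},\xi_k)(L+|\pi_k|)$. This bound is integrable by Theorem 3.1. Let $\lambda_k$ be a measurable selection of such vectors $\xi^*$. □

For the structure (24), relations (10b) and (26) show that the vectors $\mp(\alpha-v^\pm)\nu$ are Fritz John multipliers of the scenario problem with zero weight on the cost.

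**Remark 4.1.** Let $\Gamma_k(z,\xi)$ depend only on $\xi+Tz$ for some matrix $T$, and let $\theta_k$ be continuous. Every normal then satisfies $z^*=T^\top\xi^*$. The number $\alpha$ cancels, and $B_k(z)$ consists of the single vector

$$T^\top\int_{\Sigma_k(z)}(v^+-v^-)\,\nu\,\theta_k\,d\mathcal H^{m_k-1}.$$

**4.3. Examples.** In all examples, $K=2$, the variables are scalar, and $f_2(z,\xi,y)=y$. We omit the index $2$.

**Example 4.1.** *The surface term is needed.* Let $\xi$ be uniform on $[0,1]$, $D=\mathbb R$, $f_1(z)=z^2$, and

$$\Gamma(z,\xi)=\{y\in\{0,1\}\mid(1-y)(\xi-z)\le0\}.$$

Then $W_1(z)=1-z$ on $[0,1]$, and $\hat x_1=1/2$. Relation (19b) forces $\eta=0$ a.s., whereas (19a) requires $\pi_1=-1$. Thus the usual adjoint equation fails. At the critical point $\xi=1/2$, one has $v^-=0$, $v^+=\bar v=1$, $\zeta^-=-1$, and $\zeta^+=0$. Hence $B(1/2)=\{-1\}$, in agreement with (19c).

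**Example 4.2.** *Values $\alpha>\max\{v^+,v^-\}$ are needed.* Let $\xi$ be uniform on $[-1,1]$, $D=[-1,1]$, $f_1(z)=-z/2$, and

$$\Gamma(z,\xi)=\{y\in\{0,1\}\mid(1-y)(z-|\xi|)\le0\}.$$

Here $W_1(z)=\max\{z,0\}$ on $D$, and $\hat x_1=0$. The optimal recourse is identically zero, so it shows no jump. Again $\eta=0$ a.s., but $\pi_1=1/2$. At $\xi=0$, one has $v^\pm=0$, $\bar v=1$, and $\zeta^\pm=\alpha$. Thus $B(0)=[0,1]=\partial W_1(0)$, and (19c) holds only with $\alpha=1/2$.

**Example 4.3.** *No fixed exponent above $1$ is available for the multipliers.* Let $\xi$ be uniform on $[-1,1]$, $D=\mathbb R$, $f_1(z)=z+z^2$, and $\Gamma(z,\xi)=\{y\mid y^N=\xi-z\}$, with $N\ge3$ odd. Since $W_1(z)=-z+O(z^3)$, the choice $\hat x_1=0$ gives a local solution. Corollary 4.1 applies, and the multiplier is necessarily

$$\eta=-|\xi|^{1/N-1}/N.$$

It belongs to $L^q$ only for $q<N/(N-1)$. In particular, there is no multiplier in $L^2$.

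**Example 4.4.** *Semialgebraicity and (CQ) cannot be dropped.* Let $c$ be the Cantor function, extended by constants, and put $\Gamma(z,\xi)=\{c(\xi-z)\}$. Let $\xi$ be uniform on $[-2,2]$, $D=[-1,1]$, and $f_1(z)=z/4+z^2$. Then $W_1$ has slope $-1/4$ on $D$, and $\hat x_1=0$. All assumptions of Corollary 4.1 hold except semialgebraicity, but $\eta=0$ a.s. and $\pi_1=-1/4$.

For (CQ), take instead $\Gamma(z,\xi)=\{y\mid y^3=z\}$, $D=\mathbb R_+$, and $f_1=0$. Assumptions (A1)–(A4) hold, but (19b) cannot be satisfied at the solution $\hat x=0$.

## 5. Appendix

The following facts can be found in Refs. 14–16.

**Theorem 5.1.**

(a) Sets defined from semialgebraic data by first-order formulas are semialgebraic. This applies in particular to the graph of a limiting normal cone mapping. A semialgebraic multifunction has a semialgebraic selection on its domain.

(b) A semialgebraic set $A$ has a finite Whitney stratification into semialgebraic $C^2$ manifolds. It can be chosen compatible with finitely many semialgebraic subsets, and so that a given semialgebraic map is $C^2$ on each stratum. If $A\ne\emptyset$, then $\dim(\operatorname{cl}A\setminus A)<\dim A$.

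(c) A semialgebraic function $u$ of one variable has convergent Puiseux expansions at $0+$ and at infinity. In particular, it grows at most polynomially at infinity. If it is bounded near $0+$, then it has a limit there and $\tau\dot u(\tau)\to0$. If this limit is zero, then $u(\tau)=O(\tau^\beta)$ for some $\beta>0$.

(d) For a semialgebraic family of sets, there is a constant $c$ such that every member of dimension at most $j$ has $\mathcal H^j$-measure at most $cr^j$ in each ball of radius $r$. In a semialgebraic family of functions of one variable, the domains split into uniformly many points and intervals on which the functions are $C^1$ and monotone.

The next statement is a form of the projection formula of Ref. 10.

**Lemma 5.1.** Let $M$ be a closed semialgebraic set, $A$ a semialgebraic $C^1$ manifold, and $F[A\to M]$ a semialgebraic map. For all $a\in A$ outside a semialgebraic set of smaller dimension, $F$ is differentiable at $a$ and $N_M(F(a))$ is orthogonal to the range of its derivative.

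**Proof.** Take a Whitney stratification of $M$. A Fréchet normal at any point is orthogonal to the stratum through that point. By Whitney's condition (a), the same holds for limiting normals. Outside a set of smaller dimension, each $a\in A$ has a neighborhood on which $F$ is $C^1$ and takes values in one stratum. □

We use the following rules from Ref. 13, Chapters 6 and 8–10; see also Ref. 1, Section 5.

**Theorem 5.2.**

(a) A closed-graph multifunction $\Phi$ is pseudo-Lipschitz around $(w,y)\in\operatorname{gph}\Phi$ if and only if $D^*\Phi(w,y)(0)=\{0\}$. Its modulus is then

$$\sup\{|w^*|\mid(w^*,y^*)\in N_{\operatorname{gph}\Phi}(w,y),\ |y^*|\le1\}.$$

(b) Let $A=\{x\in C\mid F(x)\in E\}$, where $C,E$ are closed and $F$ is locally Lipschitz. Let $x\in A$, and suppose that $\lambda\in N_E(F(x))$ and $0\in D^*F(x)(\lambda)+N_C(x)$ imply $\lambda=0$. Then

$$N_A(x)\subset D^*F(x)(N_E(F(x)))+N_C(x).$$

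(c) For locally Lipschitz functions, $\partial(\varphi_1+\varphi_2)\subset\partial\varphi_1+\partial\varphi_2$. A local minimizer $x$ of a locally Lipschitz $\varphi$ over a closed set $A$ satisfies $0\in\partial\varphi(x)+N_A(x)$. Further, let $\Phi$ have a closed graph and bounded range, let $\hat y$ be the only minimizer of $\varphi(\hat z,\cdot)$ over $\Phi(\hat z)$, and let $D^*\Phi(\hat z,\hat y)(0)=\{0\}$. Then $z\mapsto\min_{\Phi(z)}\varphi(z,\cdot)$ is Lipschitz near $\hat z$, and each of its limiting subgradients $\eta$ at $\hat z$ satisfies

$$(\eta,0)\in\partial\varphi(\hat z,\hat y)+N_{\operatorname{gph}\Phi}(\hat z,\hat y).$$

The last statement collects results from Refs. 18–20.

**Theorem 5.3.**

(a) A Borel subset of a product of Euclidean spaces with compact sections has a Borel projection. A Borel function that is lsc on each section has a Borel minimal value and a Borel minimizing selection on that projection.

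(b) The integral of a measurable, integrably bounded multifunction with nonempty compact values in $\mathbb R^n$ is nonempty and compact. Its support function is the integral of the support functions. It is convex if the values are convex or the measure is nonatomic.

(c) A multifunction from a complete probability space to a Polish space, with a measurable graph and a.s. nonempty values, has an a.s. measurable selection.
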